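# A SHORT PROOF OF THE SUBDIFFERENTIAL CHARACTERIZATION OF APPROXIMATE PROPER EFFICIENCY IN DC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huerga, Jiménez and Novo characterized the approximate Henig proper solutions of a DC vector optimization problem by an inclusion between approximate subdifferentials. In their theorem, the feasible set is convex, the approximation set is a translated Henig dilating cone $q+E_\rho$, and the objective $F$ is such that $F+\varphi q$ is $E_\rho$-convex for a continuous convex function $\varphi$. We give a short proof of the whole theorem. Its two conditions turn out to be one scalar inequality, quantified in two ways, and the only external result we need is the separation of a point from a closed convex cone. We also show that the sufficiency part of their companion theorem on exact proper solutions is false, and we prove a corrected version under the same hypotheses.

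**Keywords.** Affine minorant; Approximate subdifferential; DC mapping; Henig proper efficiency.

## 1. INTRODUCTION

Global optimality for a difference of convex (DC) functions can be tested with the tools of Convex Analysis. By a theorem of Hiriart-Urruty [1], if $f_1$ and $f_2$ are continuous convex functions, then $x_0$ is an $\varepsilon$-minimum of $f_1-f_2$ if and only if
$$\partial_\gamma f_2(x_0)\subset\partial_{\gamma+\varepsilon}f_1(x_0),\quad\forall\gamma\ge0.$$
As in the duality theory of Toland [2] and Singer [3], the underlying reason is that $f_2$ is the upper envelope of its affine minorants.

For vector mappings there are several notions of DC structure, which were compared by Veselý and Zajíček [4]. Approximate efficiency for differences of vector mappings was studied by El Maghri [5] and by Gutiérrez, Huerga, Jiménez and Novo [6]. The latter work introduced the approximate version of Henig proper efficiency [7] that is considered here.

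Recently, Huerga, Jiménez and Novo [8, Theorem 4.1] extended Hiriart-Urruty's criterion to these solutions. They assume a convex feasible set, an approximation set $q+E_\rho$, and a $(q,E_\rho^+)$-order DC objective (see Section 2). Their proof uses the properties of dilating cones from Borwein and Zhuang [9], the scalar characterization of cone-convex mappings, the separation of two convex sets, and the transport of a subgradient from one point to another.

A related technique is due to Correa, López and Pérez-Aros [10, Theorems 2.14 and 3.1]. For scalar problems with DC vector constraints, they combine the scalar criterion with a formula for the approximate subdifferential of a supremum over a weak* compact set.

In this paper, we prove [8, Theorem 4.1] without the results of [1], [9] or [10]. We write both sides of the theorem in terms of one family of convex scalar functions $h_\mu$. Proper efficiency says that, at each feasible point, some $h_\mu$ lies above the control function $\varphi$. The subdifferential inclusion says that each affine minorant of $\varphi$ lies below a single $h_\mu$ on the feasible set. One implication then follows by taking a tangent to $\varphi$, and the other from Jensen's inequality and a short lemma on cones.

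The basic ideas have earlier sources. The lemma is a theorem of the alternative in the line of Fan, Glicksberg and Hoffman [11]. The interpretation of approximate subgradients as affine minorants is classical, and it was used systematically in DC optimization by Dolgopolik [12]. Our auxiliary mapping $T$ and the use of a tangent already occur in [8]. What we add is the reduction of the whole argument to that single lemma (see Remark 3.2).

Section 2 contains the definitions and puts proper efficiency in a convenient form. Section 3 proves the theorem. Section 4 deals with exact solutions, for which we give a counterexample to the sufficiency part of [8, Theorem 4.2] and a corrected statement. Section 5 closes with some conclusions.

## 2. PRELIMINARIES

Let $X$ and $Y$ be real normed spaces, with duals $X^*$ and $Y^*$, and let $\mathbb B_Y$ be the closed unit ball of $Y$. For a nonempty set $A\subset Y$, we write
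$$\operatorname{cone}A:=\bigcup_{t\ge0}tA,\qquad A^+:=\{\mu\in Y^*:\mu(y)\ge0,\ \forall y\in A\}.$$
All cones contain the origin. If $K\ne Y$ is a convex cone, then $\operatorname{int}K$ is invariant under multiplication by positive scalars, and
$$K+\operatorname{int}K=\operatorname{int}K,\qquad 0\notin\operatorname{int}K,\qquad K\cap(-\operatorname{int}K)=\emptyset. \tag{2.1}$$

The only theorem that we quote is the following form of the Hahn–Banach theorem (see, for instance, [13, Theorem 3.4(b)]).

**(HB)** *If $Q$ is a convex cone in a normed space and $z\notin\operatorname{cl}Q$, then there exists $\mu\in Q^+$ with $\mu(z)<0$.*

For $h:X\to\mathbb R\cup\{+\infty\}$ finite at $x_0$ and $\gamma\ge0$, we put
$$\partial_\gamma h(x_0):=\{x^*\in X^*:h(x)\ge h(x_0)-\gamma+x^*(x-x_0),\ \forall x\in X\}.$$
The indicator function $I_S$ of a set $S\subset X$ equals $0$ on $S$ and $+\infty$ elsewhere.

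The space $Y$ is ordered by a cone $E=\operatorname{cone}B$, where $B$ is a nonempty convex set with $\delta:=\inf_{b\in B}\|b\|>0$. We fix $q\in E\setminus\{0\}$. For $0<\rho<\delta$, the Henig dilating cone and the corresponding approximation set are
$$E_\rho:=\operatorname{cl}\operatorname{cone}(B+\rho\mathbb B_Y),\qquad C_{\rho,q}:=q+E_\rho.$$
Given $F:X\to Y$ and a nonempty convex set $S\subset X$, we study the problem
$$\operatorname{Min}_E\{F(x):x\in S\}.$$

**Definition 2.1** ([8]). Let $K\subset Y$ be a convex cone. The mapping $F$ is *$(K$-relative$)$ $(q,K^+)$-order DC, with $q$-control function $\varphi$,* if $\varphi:X\to\mathbb R$ is continuous and convex and $\xi\circ(F+\varphi q)$ is convex for every $\xi\in K^+$.

Let $\mathscr H$ be the family of pointed convex cones $E'\subset Y$ with $E\setminus\{0\}\subset\operatorname{int}E'$. For a nonempty set $A\subset Y\setminus\{0\}$, put $A(\varepsilon):=\varepsilon A$ if $\varepsilon>0$, and $A(0):=(\operatorname{cone}A)\setminus\{0\}$.

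**Definition 2.2** ([6, 7]). Let $x_0\in S$.

(a) Let $\varepsilon\ge0$, and let $\emptyset\ne C\subset Y\setminus\{0\}$ satisfy $\operatorname{cl}(\operatorname{cone}C)\cap(-E\setminus\{0\})=\emptyset$. We write $x_0\in\operatorname{He}(F,S,C,\varepsilon)$ if there exists $E'\in\mathscr H$ such that $C\cap(-\operatorname{int}E')=\emptyset$ and
$$(F(S)-F(x_0))\cap\big(-(C+\operatorname{int}E')(\varepsilon)\big)=\emptyset.$$

(b) We write $x_0\in\operatorname{He}(F,S,E)$ if $(F(S)-F(x_0))\cap(-\operatorname{int}E')=\emptyset$ for some $E'\in\mathscr H$.

For $C=C_{\rho,q}$, the cone $E'$ can be eliminated from the definition, as observed in [8, Remark 4.1(v)]. We give a direct proof, which needs no previous knowledge of dilating cones.

**Lemma 2.1.** *Let $\rho\in(0,\delta)$, $K:=E_\rho$, $\varepsilon\ge0$ and $x_0\in S$.*

*(a) $K$ is a convex cone, $E\setminus\{0\}\subset\operatorname{int}K$ and $K\ne Y$.*

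*(b) $x_0\in\operatorname{He}(F,S,C_{\rho,q},\varepsilon)$ if and only if $(F(S)-F(x_0)+\varepsilon q)\cap(-\operatorname{int}K)=\emptyset$.*

*Proof.* (a) The set $B+\rho\mathbb B_Y$ is convex and contains $B$ in its interior, which gives the first two assertions. For $b,b'\in B$, $v\in\mathbb B_Y$ and $t\ge0$, the convexity of $B$ yields
$$\|b+t(b'+\rho v)\|\ge(1+t)\delta-t\rho\ge\delta.$$
Hence $-b\notin K$.

(b) By (a) and (2.1), the set $C:=q+K$ and the cone $E_0':=\{0\}\cup\operatorname{int}K$ are admissible in Definition 2.2(a). Every $u\in\operatorname{int}K$ can be written as $(u-tq)+tq$, with $t>0$ and $u-tq\in\operatorname{int}K$. Therefore
$$q+\operatorname{int}K\subset C+\operatorname{int}E',\quad\forall E'\in\mathscr H,$$
with equality for $E'=E_0'$. Thus the smallest of the sets $(C+\operatorname{int}E')(\varepsilon)$ in the definition is $(q+\operatorname{int}K)(\varepsilon)$. This set equals $\varepsilon q+\operatorname{int}K$, by scaling if $\varepsilon>0$ and by the same decomposition of $u$ if $\varepsilon=0$. □

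## 3. OPTIMALITY CONDITIONS FOR APPROXIMATE PROPER EFFICIENT SOLUTIONS

Given a convex cone $K\ne Y$ with $q\in\operatorname{int}K$, we consider the set of multipliers
$$M_K:=\{\mu\in K^+:\mu(q)=1\}.$$
If $u\in\operatorname{int}K$, then $u-tq\in K$ for some $t>0$. Consequently,
$$\mu(u)>0,\quad\forall\mu\in M_K,\ \forall u\in\operatorname{int}K. \tag{3.1}$$

**Lemma 3.1.** *Let $K\ne Y$ be a convex cone in a normed space $Y$, let $q$ be any point of $\operatorname{int}K$, and let $D\subset Y$ be nonempty and convex. Then $D\cap(-\operatorname{int}K)=\emptyset$ if and only if some $\mu\in M_K$ is nonnegative on $D$.*

*Proof.* Sufficiency follows from (3.1). Conversely, if $D$ does not meet $-\operatorname{int}K$, then by (2.1) neither does the convex cone $Q:=K+\operatorname{cone}D$. As $-\operatorname{int}K$ is a neighborhood of $-q$, we have $-q\notin\operatorname{cl}Q$. By (HB), there exists $\mu\in Q^+$ with $\mu(q)=1$. Since $Q$ contains $K$ and $D$, the result follows. □

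**Remark 3.1.** We will use the standard fact that a continuous convex function $\varphi:X\to\mathbb R$ has a *tangent* at each $x\in X$, that is, a continuous affine function $a\le\varphi$ with $a(x)=\varphi(x)$.

This is also a case of Lemma 3.1. In $X\times\mathbb R$, the convex cone $\operatorname{cone}(\operatorname{epi}\varphi-(x,\varphi(x)))$ has $(0,1)$ as an interior point and does not contain $(0,-1)$. With $D=\{0\}$, the lemma gives a functional $(v,r)\mapsto r-x^*(v)$ that is nonnegative on this cone. Then $a:=\varphi(x)+x^*(\cdot-x)$ is a tangent.

The core of the argument works for any solid convex cone other than $Y$.

**Proposition 3.1.** *Let $K\ne Y$ be a convex cone with $q\in\operatorname{int}K$, and let $\varepsilon\ge0$ and $x_0\in S$. Suppose that $F$ is $(q,K^+)$-order DC, with $q$-control function $\varphi$. Then*
$$(F(S)-F(x_0)+\varepsilon q)\cap(-\operatorname{int}K)=\emptyset \tag{3.2}$$
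*if and only if*
$$\partial_\gamma\varphi(x_0)\subset\bigcup_{\mu\in M_K}\partial_{\gamma+\varepsilon}(\mu\circ F+\varphi+I_S)(x_0),\quad\forall\gamma\ge0. \tag{3.3}$$

*Proof.* Let $\mathscr A$ be the set of continuous affine minorants of $\varphi$ on $X$. For $\mu\in M_K$, define the convex function
$$h_\mu(x):=\mu(F(x)-F(x_0))+\varepsilon+\varphi(x).$$
By Lemma 3.1 applied to singletons, (3.2) means that
$$\forall x\in S\ \ \exists\mu\in M_K:\quad\varphi(x)\le h_\mu(x). \tag{A}$$
The elements of $\mathscr A$ are exactly the functions $a=\varphi(x_0)-\gamma+x^*(\cdot-x_0)$ with $\gamma\ge0$ and $x^*\in\partial_\gamma\varphi(x_0)$. For such a function, the inequality $a\le h_\mu$ on $S$ is the definition of $x^*\in\partial_{\gamma+\varepsilon}(\mu\circ F+\varphi+I_S)(x_0)$. So (3.3) means that
$$\forall a\in\mathscr A\ \ \exists\mu\in M_K\ \ \forall x\in S:\quad a(x)\le h_\mu(x). \tag{B}$$

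(B)⇒(A). Given $x\in S$, apply (B) to a tangent of $\varphi$ at $x$.

(A)⇒(B). Given $a\in\mathscr A$, put
$$T(x):=F(x)-F(x_0)+(\varepsilon+\varphi(x)-a(x))q,$$
so that $\mu\circ T=h_\mu-a$ is convex for every $\mu\in M_K$. Let $y=\sum_i t_iT(x_i)$ be a convex combination with $x_i\in S$, and take the functional $\mu$ given by (A) at the point $x:=\sum_i t_ix_i\in S$. By Jensen's inequality,
$$\mu(y)\ge h_\mu(x)-a(x)\ge\varphi(x)-a(x)\ge0.$$
By (3.1), it follows that the convex hull of $T(S)$ does not meet $-\operatorname{int}K$. Lemma 3.1 then gives a single $\mu\in M_K$ with $h_\mu-a=\mu\circ T\ge0$ on $S$. □

We can now state and prove [8, Theorem 4.1].

**Theorem 3.1.** *Let $\varepsilon\ge0$, $\rho\in(0,\delta)$ and $x_0\in S$, and let $F$ be $(q,E_\rho^+)$-order DC, with $q$-control function $\varphi$. Then $x_0\in\operatorname{He}(F,S,C_{\rho,q},\varepsilon)$ if and only if*
$$\partial_\gamma\varphi(x_0)\subset\bigcup_{\substack{\mu\in E_\rho^+\setminus\{0\}\\ \mu(q)=1}}\partial_{\gamma+\varepsilon}(\mu\circ F+\varphi+I_S)(x_0),\quad\forall\gamma\ge0.$$

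*Proof.* Combine Lemma 2.1 with Proposition 3.1 for $K=E_\rho$. □

**Remark 3.2.** (i) The setting of [8] is included in ours. There it is also assumed that $Y$ is a reflexive Banach space, $F$ is continuous, $E$, $B$ and $S$ are closed, and $\|q\|\le1$. None of these conditions has been used.

(ii) The following steps of the proof in [8] are no longer needed.

- *The structure theory of dilating cones.* In [8], the cone $E_\rho$ itself plays the role of $E'$, so its pointedness is required and is quoted from the literature. For $\{0\}\cup\operatorname{int}E_\rho$, the norm estimate in Lemma 2.1(a) is enough.
- *Cone-convexity.* We do not convert the scalar hypothesis into $E_\rho$-convexity of a vector mapping ([8, Proposition 2.1]), and we do not need $T(S)+E_\rho$ to be convex.
- *Separation of two convex sets and rescaling of subdifferentials.* We separate only the point $-q$ from a cone, so every multiplier satisfies $\mu(q)=1$ from the outset.
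- *The computation in the sufficiency part.* In [8], this part proceeds by contraposition, transports a subgradient to $x_0$, and passes through the estimates (4.7)–(4.9) of that paper. Here it is one sentence, because $\mathscr A$ does not depend on a base point.

## 4. OPTIMALITY CONDITIONS FOR EXACT PROPER EFFICIENT SOLUTIONS

Since the cone in Proposition 3.1 need not be closed, exact solutions require no separate argument.

**Corollary 4.1.** *Let $x_0\in S$, and let $F$ be $(q,E^+)$-order DC, with $q$-control function $\varphi$. Then $x_0\in\operatorname{He}(F,S,E)$ if and only if there exists $E'\in\mathscr H$ such that*
$$\partial_\gamma\varphi(x_0)\subset\bigcup_{\mu\in M_{E'}}\partial_\gamma(\mu\circ F+\varphi+I_S)(x_0),\quad\forall\gamma\ge0. \tag{4.1}$$

*Proof.* Every $E'\in\mathscr H$ satisfies $E'\ne Y$, $q\in\operatorname{int}E'$ and $(E')^+\subset E^+$. Hence Proposition 3.1 applies with $K=E'$ and $\varepsilon=0$. □

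Let $E^{s+}$ be the set of functionals in $Y^*$ that are positive on $E\setminus\{0\}$. By (3.1), $M_{E'}\subset E^{s+}$ for all $E'\in\mathscr H$. Thus, under the hypotheses of Corollary 4.1, every $x_0\in\operatorname{He}(F,S,E)$ satisfies
$$\partial_\gamma\varphi(x_0)\subset\bigcup_{\substack{\mu\in E^{s+}\\ \mu(q)=1}}\partial_\gamma(\mu\circ F+\varphi+I_S)(x_0),\quad\forall\gamma\ge0. \tag{4.2}$$
This is the necessity part of [8, Theorem 4.2]. That theorem also asserts that (4.2) is sufficient. The next example, which satisfies all the assumptions of [8], shows that it is not.

**Example 4.1.** Take $X=\mathbb R$, $Y=\mathbb R^2$ with the maximum norm, $E=\mathbb R^2_+$, $q=(1,1)$, $S=[0,+\infty)$, $x_0=0$ and
$$F(x)=(x,-x^2),\qquad\varphi(x)=x^2.$$
Since $F(x)+\varphi(x)q=(x+x^2,0)$, the mapping $F$ is $(q,E^+)$-order DC, with $q$-control function $\varphi$.

Let $\gamma\ge0$ and $s\in\partial_\gamma\varphi(0)$, and put $c:=|s|+1$. For $x\in S$ we have both $sx-\gamma\le x^2$ and $sx-\gamma\le cx$. With $\lambda:=c/(1+c)\in(0,1)$ and $\mu:=(\lambda,1-\lambda)$, we obtain
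$$sx-\gamma\le\lambda x^2+(1-\lambda)cx=\lambda(x^2+x)=(\mu\circ F+\varphi)(x),\quad\forall x\in S.$$
As $\mu\in E^{s+}$ and $\mu(q)=1$, condition (4.2) holds.

On the other hand, for every $E'\in\mathscr H$,
$$x^{-2}(F(x)-F(0))=(1/x,-1)\longrightarrow(0,-1)\in-\operatorname{int}E'\quad\text{as }x\to+\infty.$$
So $F(x)-F(0)\in-\operatorname{int}E'$ for large $x$, and $0\notin\operatorname{He}(F,S,E)$.

**Remark 4.1.** If $x_0\notin\operatorname{He}(F,S,E)$, the argument in [8] produces, for each $E'\in\mathscr H$, a pair $(\gamma,x^*)$ that violates (4.1). This pair depends on $E'$, so it need not violate (4.2). Corollary 4.1 restores the equivalence by asking that one cone $E'$ serve for all pairs.

## 5. CONCLUSIONS

For a convex feasible set and a $(q,E_\rho^+)$-order DC objective, the characterization of $(C_{\rho,q},\varepsilon)$-proper solutions in [8] amounts to the equivalence of the scalar statements (A) and (B). Jensen's inequality and the separation of a point from a cone are enough to prove it in arbitrary normed spaces. For $(q,E^+)$-order DC objectives, the same argument characterizes exact proper solutions, provided that all multipliers are taken in the polar of one cone $E'\in\mathscr H$. Example 4.1 shows that strict positivity of the multipliers cannot replace this requirement.
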